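# Memorization Capacity Characterizes the Sample Complexity of Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sum-Product Network (SPN) builds a complex distribution from simple ones by taking mixtures and products along a directed acyclic graph (DAG). Existing sample complexity bounds for SPNs count parameters. In this work, we ask how many samples a *given* structure requires.

We show that the answer is governed by the *capacity* $V$ of the structure: the size of the largest set of outcomes on which it can represent every distribution. For every structure with $n$ variables, depth $h$, and Gaussian or discrete leaves, learning to Total Variation error $\epsilon$ takes at least $\Omega(V/\epsilon^2)$ and at most $\widetilde O(n^2h^2V/\epsilon^4)$ samples. Moreover, $\mathrm{poly}(n,V,1/\epsilon)$ samples suffice at any depth. These bounds do not depend on the size of the network, and can be exponentially smaller than the dimension of the model.

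For every tree with discrete leaves, and every tree with Gaussian leaves, we determine the sample complexity up to logarithmic factors. In the discrete case it is given by a minimum cut. For DAGs with $s$ edges, in contrast, the sample complexity is NP-hard to approximate within $s^{1-\eta}$, for every $\eta>0$.

## 1 Introduction

Sum-Product Networks (Darwiche, 2003; Poon and Domingos, 2011) are deep probabilistic models that support exact inference. The leaves of an SPN hold simple distributions, and each internal node forms a mixture or a product of its children. Fixing the graph while letting the weights and leaves vary gives a class of distributions.

Aden-Ali and Ashtiani (2020) posed the problem of characterizing the number of samples needed to learn such a class. They proved that a tree with $p$ parameters can be learned from $\widetilde O(p/\epsilon^2)$ samples, which is nearly optimal for Gaussian mixtures. They asked for lower bounds for deeper structures, for a refinement of the parameter count, and for a characterization covering DAGs.

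Counting parameters cannot provide this characterization, even after redundant parameters are discarded. We exhibit a structure on $n$ bits whose distributions form a set of dimension $2^n-1$, and which can be learned from $\widetilde O(n^2/\epsilon^4)$ samples. It is also not clear that any characterization should exist, since none does for general classes of distributions (Lechner and Ben-David, 2023).

There is one obvious obstacle to learning. If a structure can represent every distribution on some $V$ outcomes, then learning it takes $\Omega(V/\epsilon^2)$ samples. Our main result is that, up to polynomial factors, *this is the only obstacle*. The proof shows that every SPN can be pruned to a subnetwork whose size is controlled by its capacity, however large the original network was.

We then study when the sample complexity can be read off the graph. For trees, one bottom-up pass gives it up to logarithmic factors. For DAGs, no efficient algorithm substantially improves on the trivial approximation ratio unless P = NP.

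### 1.1 Notation

We write $[n]=\{1,\dots,n\}$. Total Variation distance, Kullback–Leibler divergence and Hamming distance are denoted by $\mathrm{TV}$, $\mathrm{KL}$ and $\mathrm{Ham}$. The notation $\widetilde O$ hides polylogarithmic factors only in the quantities that appear inside it. Throughout, $0<\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$.

## 2 The Distribution Learning Framework

A learner for a class $\mathcal F$ receives i.i.d. samples from an unknown $f\in\mathcal F$. With probability at least $2/3$, it must output $\hat f$ with $\mathrm{TV}(f,\hat f)\le\epsilon$. The *sample complexity* is the least number of samples for which this is possible. Our upper bounds use proper learners, and our lower bounds hold for all learners. We use two standard facts.

**Fact A** (Devroye and Lugosi, 2001). Given $M\ge2$ candidates, one of which is within $\alpha$ of $f$, we can use $O(\log M/\epsilon^2)$ samples to select one within $3\alpha+\epsilon$ of $f$, with probability $0.99$. Also, if the sets $\{x:f_1(x)>f_2(x)\}$ with $f_1,f_2\in\mathcal F$ have VC dimension $D$, then $\mathcal F$ can be learned from $O(D/\epsilon^2)$ samples.

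**Fact B** (Le Cam, Fano; see Tsybakov, 2009). Learning $M\ge2$ distributions with pairwise $\mathrm{TV}>2\epsilon$ and pairwise $\mathrm{KL}\le K$ takes $\Omega(\log M/K)$ samples. Learning all distributions on $V\ge2$ points takes $\Omega(V/\epsilon^2)$ samples.

## 3 Main Results

For a discrete SPN, the capacity is the largest number of points on which the structure can represent every distribution. For a Gaussian SPN, the role of a point is played by the set of leaves that generated it.

**Theorem 1 (Informal).** *For any structure with $n$ variables, depth $h$ and capacity $V$, learning requires $\Omega(V/\epsilon^2)$ samples, and $\widetilde O(n^2h^2V/\epsilon^4)$ samples suffice. A family of structures, of any size and depth, can be learned from $\mathrm{poly}(n,1/\epsilon)$ samples if and only if its capacity is polynomial in $n$.*

For trees we close the gap between the upper and lower bounds.

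**Theorem 2 (Informal).** *Every tree with $e$ Gaussian leaves of dimension $d$ has sample complexity $\widetilde\Theta(ed^2/\epsilon^2)$. Every tree with discrete leaves has sample complexity $\widetilde\Theta(\kappa/\epsilon^2)$, where $\kappa$ is the value of a minimum cut.*

**Theorem 3 (Informal).** *For every $\eta>0$, it is NP-hard to approximate the sample complexity of a given DAG with $s$ edges within a factor of $s^{1-\eta}$.*

**Remark 4 (Tightness of the bounds).** Some polynomial gap in Theorem 1 is unavoidable. By Proposition 8(b), no function $F$ of the structure makes the sample complexity of every DAG equal to $F/\epsilon^2$ up to polylogarithmic factors in $s/\epsilon$. We do not claim that our exponents are optimal.

## 4 Sum-Product Networks

### 4.1 Structures and Traces

Each variable $x_i$, $i\in[n]$, is either real or takes values in $\mathbb Z_{q_i}$ with $q_i\ge2$.

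**Definition 5 (SPN structure).** A structure $G$ is a rooted DAG in which every node $v$ has a nonempty *scope* $\mathrm{sc}(v)\subseteq[n]$. The root has scope $[n]$. The nodes are of four kinds.

- A *sum node* has the same scope as each of its children, and represents a mixture of them.
- A *product node* has at least two children, whose scopes partition its own, and represents their product.
- A *discrete leaf* represents any distribution on one discrete variable.
- A *Gaussian leaf* $\ell$ represents any nondegenerate Gaussian on its $d_\ell$ real variables.

Let $\mathrm{Dist}(G)$ be the class of distributions at the root, over all choices of weights and leaves, and let $N_G(\epsilon)$ be its sample complexity. Put $g=\sum_\ell d_\ell^2$. We call $G$ a *tree* if this graph is a tree.

Except when discussing trees, we expand each discrete leaf into a sum node over the indicators $[x_i=a]$. These indicators are shared by the whole network. Indicators and Gaussian leaves are called *terminals*. Theorem 1 also allows indicators to be used directly as leaves. Let $s$ be the number of edges and $h$ the length of the longest path. We assume that the root is not a terminal and that $|\mathrm{Dist}(G)|>1$.

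To sample from an SPN, start at the root, follow all edges out of each product node, and follow one random edge out of each sum node. The children of a product node have disjoint scopes, so no node is reached twice. The result is a *parse tree* $T$. It has probability $\prod_{e\in T}w_e$, where $w_e$ is the mixing weight of $e$, and $w_e=1$ for edges out of product nodes. The terminals of $T$ then generate their coordinates independently.

The *trace* of $T$ is its set of terminals, and a *trace law* is the distribution of the trace under some choice of weights. In a discrete SPN the trace is simply the sample. The *flow* $W_v$ of a node, or $W_e$ of an edge, is the probability that it belongs to $T$.

We will use the following fact (cf. Peharz et al., 2015). Suppose arbitrary nonnegative edge weights satisfy $\sum_T\prod_{e\in T}w_e=1$. Then ordinary mixing weights give the same law on parse trees. Indeed, let $Z_v$ be the total weight of the parse trees rooted at $v$, and use the weights $w_{uv}Z_v/Z_u$ at each sum node $u$ with $Z_u>0$.

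### 4.2 Capacity and Minimum Cut

**Definition 6 (capacity).** A structure *memorizes* a set $A$ of traces if every distribution on $A$ is one of its trace laws. Its capacity $V$ is the largest size of a memorized set.

**Definition 7 (minimum cut).** In a tree with discrete leaves, let $q(v)=\prod_{i\in\mathrm{sc}(v)}q_i$. Set $\kappa(v)=q(v)$ at the leaves, and at other nodes set
$$\kappa(v)=\min\Big\{q(v),\ \sum_{u\text{ child of }v}\kappa(u)\Big\}.$$
Let $\kappa$ be the value at the root. Equivalently, $\kappa$ is the minimum of $\sum_v q(v)$ over sets of nodes that meet every root-to-leaf path.

### 4.3 Main Results: Formal

**Theorem 1.** *Every structure $G$ satisfies*
$$\Omega\Big(\frac{V+g}{\epsilon^2}\Big)\ \le\ N_G(\epsilon)\ \le\ \min\Big\{\widetilde O\Big(\frac{n^2h^2V}{\epsilon^4}\Big),\ \widetilde O\Big(\frac{n^4V^2}{\epsilon^6}\Big)\Big\}.$$

**Theorem 2.** *Every tree with Gaussian leaves satisfies $\Omega(g/\epsilon^2)\le N_G(\epsilon)\le\widetilde O(g/\epsilon^2)$. Every tree with discrete leaves satisfies*
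$$\Omega\Big(\frac{\kappa}{\epsilon^2\log\kappa}\Big)\le N_G(\epsilon)\le O\Big(\frac{\kappa\log\kappa}{\epsilon^2}\Big).$$

**Theorem 3.** *Fix $\eta\in(0,1/2)$. Given a structure with $s$ edges, it is NP-hard to distinguish between the following cases:*

- *$N_G(\epsilon)\ge s^{1-\eta}/\epsilon^2$ for all $\epsilon\le\epsilon_0$;*
- *$N_G(\epsilon)\le s^{\eta}/\epsilon^5$ for all $\epsilon\le\epsilon_0$.*

*This holds for constant depth and $n=O(\log s)$, with either binary leaves or univariate Gaussian leaves.*

**Proposition 8.** *For all large $n$ there are structures with binary leaves having the following properties.*

*(a) $\mathrm{Dist}(G)$ has nonempty interior in the simplex of distributions on $\{0,1\}^n$, yet $N_G(\epsilon)=\widetilde O(n^2/\epsilon^4)$.*

*(b) $s=O(n^3)$, and $\epsilon^2N_G(\epsilon)$ is $\widetilde O(n^2)$ at $\epsilon=\epsilon_0$ but $\Omega(n^3)$ at some $\epsilon=\Theta(n^{-3/2})$.*

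Theorems 1 and 2 are proved in Section 7. Theorem 3 and Proposition 8 are proved in the appendix.

## 5 Covers and Compression Schemes

This section reduces learning to covering the trace laws. An *$\epsilon$-cover* of a class is a finite set of distributions containing an element within TV distance $\epsilon$ of every member.

**Lemma 9** (Ashtiani et al., 2020). *There is a decoder with the following property. Given $O(d\log 2d)$ samples from any $d$-dimensional Gaussian, with probability at least $2/3$ some message consisting of $O(d\log2d)$ of the samples and $O(d^2\log(2d)\log(d/\epsilon))$ bits is decoded to a Gaussian within TV distance $\epsilon$ of it.*

**Lemma 10.** *If the trace laws of $G$ have an $\epsilon$-cover of size $\exp(H)$, then $N_G(13\epsilon)=\widetilde O((H+g)/\epsilon^2)$.*

*Proof.* We treat the leaves as Aden-Ali and Ashtiani (2020) do. After doubling the radius, we may assume that the cover consists of trace laws of $G$.

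Call a Gaussian leaf negligible if $W_\ell<\epsilon d_\ell^2/g$. A parse tree contains a negligible leaf with probability at most $\epsilon$. There are at most $g$ Gaussian leaves. By Chernoff and union bounds, a sample of size $\widetilde O(g/\epsilon)$ provides each non-negligible leaf with $\Theta(\log 2g)$ independent batches for Lemma 9. So with probability $0.9$, each such leaf has a message that encodes it to accuracy $\epsilon/g$.

Enumerate all cover elements together with all messages for all leaves. This gives $\exp(H+\widetilde O(g))$ candidates. One of them is within $4\epsilon$ of the target: negligible leaves cost $\epsilon$, the other leaves cost $\epsilon$, and the trace law costs $2\epsilon$. Apply Fact A to a fresh sample. ∎

**Lemma 11.** *Fix a set of at most $E$ terminals. The trace laws of all networks on these terminals with at most $E$ edges have an $\epsilon$-cover of size $\exp(O(E\log(E/\epsilon)))$.*

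*Proof.* There are $\exp(O(E\log 2E))$ labelled graphs. Round the weights up or down to multiples of $1/\lceil E/\epsilon\rceil$, keeping their sum at each sum node equal to one. Coupling the choices at all sum nodes shows that the trace law moves by at most $\epsilon$. ∎

Taking $E=s$ gives the parameter-counting bound $N_G(\epsilon)=\widetilde O((s+g)/\epsilon^2)$. We next replace $s$ by a function of the capacity.

## 6 Compressing SPNs

**Theorem 12.** *For every trace law $f$ of $G$ and every integer $r\ge1$, there are weights under which at most $nhr$ edges have positive flow, and whose trace law $f'$ satisfies $\mathrm{KL}(f'\|f)\le nhV/r$.*

### 6.1 Overview of Our Techniques

We cover the edges by layers, each of which every parse tree crosses exactly once. A layer expresses $f$ as a mixture with one component per edge. Subsampling a mixture is accurate when the pointwise maximum of its components has small total mass.

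The main step bounds this mass by $V$. We couple the components by letting each node above the layer choose a random *parent*, and each remaining sum node a random *child*. This produces one sample from every component. The structure always memorizes the resulting set of samples, so at most $V$ of them are distinct.

Subsampling one layer gives another trace law of the same structure, so we can repeat the argument. The successive laws form a martingale, which makes their KL errors add.

### 6.2 Results

**Definition 13 (layer).** Fix $i\in[n]$. Let $U$ be a set of non-terminal nodes that all have $i$ in their scope. Suppose $U$ contains the root and is closed under taking parents. The layer of $(i,U)$ is the set of edges $(u,v)$ with $u\in U$, $v\notin U$ and $i\in\mathrm{sc}(v)$.

In a parse tree, the nodes with $i$ in their scope form a path from the root to a terminal. This path leaves $U$ exactly once. So if $C$ is a layer and $p_e$ is the law of the trace given $e\in T$, then
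$$f=\sum_{e\in C}W_e\,p_e .$$
Here and below we omit edges of zero flow.

**Lemma 14.** *For every layer $C$ and all weights,*
$$\sum_x\max_{e\in C}p_e(x)\le V. \tag{1}$$

*Proof.* Make the following picks independently.

- Each non-root $u\in U$ with $W_u>0$ picks an incoming edge $e$ with probability $W_e/W_u$.
- Each sum node outside $U$ picks an outgoing edge $e$ with probability $w_e$.

Let $e=(u,v)\in C$. Following the picks upward from $u$ gives a path $\pi_e$ in $U$ from the root to $u$. Extend $\pi_e$ and $e$ to a parse tree $T_e$ by using the picks at all further sum nodes. This is possible because all further nodes lie outside $U$. Indeed, $v$ and its descendants lie outside $U$ because $U$ is closed under parents. The other nodes lie in side branches of product nodes on $\pi_e$, so their scopes omit $i$.

*The trace of $T_e$ has law $p_e$.* The flow of an edge equals its weight times the flow of its tail. Hence the upward picks produce a given path $e_1,\dots,e_k$ from the root to $u$ with probability
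$$\prod_{j=1}^k\frac{W_{e_j}}{W_{\mathrm{head}(e_j)}}=\frac{w_{e_1}\cdots w_{e_k}}{W_u}=\Pr[e_1,\dots,e_k\in T\mid e\in T].$$
Given the path and $e$, the remaining choices are independent and follow $w$, both in $T$ and in $T_e$. So $T_e$ is distributed as $T$ given $e\in T$.

Let $A$ be the random set of traces of the trees $T_e$, $e\in C$. Then $p_e(x)\le\Pr[x\in A]$ for every $e$, so the left side of (1) is at most $\mathbb E|A|$.

*The set $A$ is always memorized.* Fix the picks and a distribution $\lambda$ on $C$. Send mass $\lambda_e$ along $\pi_e$ and then through $e$. Each non-root node on these paths is entered only through its picked edge, so the paths form a tree. This tree branches only at sum nodes, because a product node has just one child with $i$ in its scope.

At each sum node of $U$ that receives mass, choose weights proportional to the outgoing masses. At each sum node outside $U$, put weight one on its pick. Under these weights $T=T_e$ with probability $\lambda_e$. Thus every distribution on $A$ is a trace law, and $|A|\le V$. ∎

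As a first consequence, take positive weights and let $U$ contain all non-terminals with $i$ in their scope. Edges of this layer that lead to different terminals give components with disjoint supports. So at most $V$ terminals involve $x_i$. It follows that
$$\#\{\text{terminals}\}\le nV,\qquad g\le n\sum_\ell d_\ell\le n^2V. \tag{2}$$

**Lemma 15.** *Let $C_1,\dots,C_D$ be layers, $f$ a trace law, and $r\ge1$ an integer. There are weights under which each $C_k$ has at most $r$ edges of positive flow, and whose trace law $f'$ satisfies $\mathrm{KL}(f'\|f)\le DV/r$.*

*Proof.* Set $f_0=f$. At step $k$, let $W_e$ and $p_e$ refer to the current weights. Draw $r$ edges independently from the distribution $(W_e)_{e\in C_k}$, and let $r_e$ count the draws of $e$. Multiply the weight of each $e\in C_k$ by $r_e/(rW_e)$.

The parse trees still have total weight one, so we can return to ordinary mixing weights as in Section 4.1. The new trace law is
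$$f_k=\sum_{e\in C_k}\frac{r_e}{r}\,p_e.$$
At most $r$ edges of $C_k$ now have positive flow, and an edge of zero flow never regains flow.

Let $\mathbb E_k$ denote expectation over step $k$. We have $\mathbb E_kf_k=f_{k-1}$. Bounding KL by $\chi^2$ and applying Lemma 14 to the current weights gives
$$\mathbb E_k\mathrm{KL}(f_k\|f_{k-1})\le\sum_x\frac{\mathrm{Var}_k f_k(x)}{f_{k-1}(x)}\le\frac1r\sum_x\frac{\sum_eW_ep_e(x)^2}{f_{k-1}(x)}\le\frac1r\sum_x\max_ep_e(x)\le\frac Vr,$$
where the sums range over the support of $f_{k-1}$. Moreover,
$$\mathrm{KL}(f_k\|f_0)=\mathrm{KL}(f_k\|f_{k-1})+\sum_xf_k(x)\log\frac{f_{k-1}(x)}{f_0(x)}.$$
The last sum has conditional expectation $\mathrm{KL}(f_{k-1}\|f_0)$. Therefore $\mathbb E\,\mathrm{KL}(f_D\|f_0)\le DV/r$, and some outcome achieves this bound. ∎

*Proof of Theorem 12.* The height of a node is the length of the longest path starting at it. For $i\in[n]$ and $k\in[h]$, let $U_{i,k}$ contain the nodes of height at least $k$ that have $i$ in their scope. An edge $(u,v)$ belongs to the layer of $(i,U_{i,k})$ when $i\in\mathrm{sc}(v)$ and $k$ is the height of $u$. So these $nh$ layers cover all edges, and Lemma 15 applies. ∎

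## 7 Additional Proofs

### 7.1 A Tool for Lower Bounds

Perturbing the leaves of only one variable can lose a factor of $n$ in a lower bound. The next lemma lets us perturb all of them together.

Suppose a random set $S$ is drawn from a finite collection of *units*, so that the scopes of the units in $S$ partition $[n]$. Each $u\in S$ then generates its coordinates of $X$ independently. The law of $S$ is fixed, and $W_u=\Pr[u\in S]$. Unit $u$ has a base distribution $P_u$ and carries $b_u\ge0$ bits, with $B=\sum_ub_u\ge1$. Units with $b_u=0$ always use $P_u$ and are omitted from the sums below. For the others, put $\delta_u=\delta\sqrt{b_u/(BW_u)}$.

**Lemma 16.** *There are absolute constants $\delta_0,\eta_0,c\in(0,1/4)$ with the following property. Let $\delta\le\delta_0$, and suppose that:*

1. *$\sum_{u\in S}b_u/W_u\le B$ always, and hence $\sum_{u\in S}\delta_u^2\le\delta^2$.*
2. *There are distributions $P_u^\sigma$, $\sigma\in\{\pm1\}^{b_u}$, with $\mathrm{TV}(P_u^\sigma,P_u^\tau)\ge\delta_u\mathrm{Ham}(\sigma,\tau)/(100b_u)$. All KL divergences among these distributions and $P_u$ are at most $8\delta_u^2$.*
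3. *Under the base distributions, some function $\psi$ satisfies $\Pr[\psi(X)\ne S]\le\eta_0$.*

*Then learning the resulting laws $f_\sigma$ of $X$, $\sigma\in\{\pm1\}^B$, to error $c\delta$ takes $\Omega(B/\delta^2)$ samples.*

*Proof.* Let $F_\sigma$ be the joint law of $(S,X)$, and let $F$ be the joint law under the base distributions. All KL divergences among these laws are at most $8\delta^2$.

Suppose $\mathrm{Ham}(\sigma,\tau)\ge B/4$. Let $t_u$ be the fraction of the bits of $u$ on which $\sigma$ and $\tau$ differ, and put $Z=\sum_{u\in S}\delta_u^2t_u^2$. Then $Z\le\delta^2$, and by convexity
$$\mathbb EZ=\delta^2\sum_u\frac{b_u}{B}t_u^2\ge\frac{\delta^2}{16}.$$
Kontorovich (2025) proved that
$$\mathrm{TV}\big(\textstyle\bigotimes_j P_j,\bigotimes_j Q_j\big)=\Omega\Big(\min\big\{1,\sqrt{\sum_j\mathrm{TV}(P_j,Q_j)^2}\big\}\Big).$$
Apply this conditionally on $S$, and note that $\mathbb E\sqrt Z\ge\mathbb EZ/\delta$. We obtain $\|F_\sigma-F_\tau\|_1\ge c'\delta$ for an absolute constant $c'>0$.

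Let $\mathcal E$ be the event $\psi(X)\neq S$. For each $x$, separating the term $S=\psi(x)$ from the others gives
$$\|f_\sigma-f_\tau\|_1\ge\|F_\sigma-F_\tau\|_1-2\int_{\mathcal E}|F_\sigma-F_\tau|.$$
Since $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)$ and $F(\mathcal E)\le\eta_0$, Cauchy–Schwarz yields
$$\int_{\mathcal E}|F_\sigma-F_\tau|\le\big\|\sqrt{F_\sigma}-\sqrt{F_\tau}\big\|_2\,\big\|(\sqrt{F_\sigma}+\sqrt{F_\tau})1_{\mathcal E}\big\|_2\le3\delta\,(2\sqrt{\eta_0}+6\delta).$$
For small enough $\delta_0$ and $\eta_0$, we get $\mathrm{TV}(f_\sigma,f_\tau)\ge c'\delta/4$. By the Gilbert–Varshamov bound, there are at least $\max\{2,\exp(B/8)\}$ sign vectors at pairwise distance at least $B/4$. Fact B completes the proof. ∎

The next lemma shows that the first condition can be met in every structure. Its proof is the optimal design argument of Kiefer and Wolfowitz (1960).

**Lemma 17.** *Let the units be the terminals of a structure, and let $S$ be the trace. For any numbers $b_u$, there are weights that satisfy condition 1 and have $W_u>0$ whenever $b_u>0$.*

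*Proof.* Take any distribution on parse trees, and choose mixing weights proportional to its edge probabilities. By induction from the root, these weights reproduce its node probabilities. Hence the attainable vectors $(W_u)$ form the convex hull of the indicator vectors of traces.

Maximize $\sum_ub_u\log W_u$ over this hull. At the maximizer, the derivative toward any trace $S$ equals $\sum_{u\in S}b_u/W_u-B$, and it must be nonpositive. ∎

### 7.2 Proof of Theorem 1

*First upper bound.* Apply Theorem 12 with $r=\lceil nhV/\epsilon^2\rceil$. By Pinsker's inequality, every trace law is within $\epsilon$ of the trace law of a network with $O(n^2h^2V/\epsilon^2)$ edges. Now combine (2) with Lemmas 11 and 10, and rescale $\epsilon$.

*Second upper bound.* For $j=2,\dots,n$, let $U_j$ contain the non-terminals whose scope includes both $j$ and a smaller index. Apply Lemma 15 to the layers of $(j,U_j)$ with $r=\lceil nV/\epsilon^2\rceil$.

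Consider a product node with $k\ge2$ children. For all but one child, the least index $j$ in the child's scope exceeds the least index in the parent's scope. The edge to such a child lies in layer $j$. So at least half of the edges out of each product node lie in these layers, and at most $2nr$ product edges retain positive flow.

Consider the root and the heads of these edges. Each is a mixture of the surviving product nodes and terminals that it reaches through sum nodes alone. There are at most $nr+nV\le2nr$ surviving product nodes and terminals. Writing each mixture as a single sum node gives an equivalent network with $O(n^2r^2)=O(n^4V^2/\epsilon^4)$ edges. We conclude as before.

*The lower bound $\Omega(V/\epsilon^2)$.* Number the Gaussian leaves. Give leaf $\ell$ identity covariance and mean $\Lambda\ell$ in every coordinate. The trace can then be recovered from the sample by rounding, with error tending to zero as $\Lambda\to\infty$.

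Given samples from any distribution on a memorized set, we can simulate samples from a member of $\mathrm{Dist}(G)$, learn it, and round the output. This learns the original distribution to error $2\epsilon$, so Fact B applies when $V\ge2$. If $V=1$, then (2) and its derivation show that there is only one trace. In that case $g\ge1$, and the next bound suffices.

*The lower bound $\Omega(g/\epsilon^2)$.* Use the same base distributions, with $\Lambda$ large enough for condition 3 of Lemma 16. Let $b_\ell=d_\ell(d_\ell+1)/2$, give indicators no bits, and take weights from Lemma 17. Let $P_\ell^\sigma$ have the base mean and covariance
$$\Sigma_\sigma=I+\delta_\ell A_\sigma/d_\ell,$$
where $A_\sigma$ is the symmetric sign matrix given by $\sigma$. Since $\|A_\sigma/d_\ell\|_F=1$, the eigenvalues of $\Sigma_\sigma$ lie in $[3/4,5/4]$. Hence $\Delta=\Sigma_\sigma^{-1/2}\Sigma_\tau\Sigma_\sigma^{-1/2}-I$ satisfies
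$$\delta_\ell\,\mathrm{Ham}(\sigma,\tau)/b_\ell\le\|\Delta\|_F\le8\delta_\ell/3\le2/3.$$
For Gaussians with equal means and $\|\Delta\|_F\le2/3$, we have $\mathrm{TV}\ge\|\Delta\|_F/100$ (Devroye et al., 2018, Theorem 1.1). The formula for Gaussian KL divergence gives $\mathrm{KL}\le\|\Delta\|_F^2/2$, and the same upper bound applies to comparisons with the base distribution. So condition 2 holds. Apply Lemma 16 with $\delta=\epsilon/c$ and $B\ge g/2$. ∎

### 7.3 Proof of Theorem 2

*Gaussian leaves.* After removing nodes with one child, the tree has at most $2g$ edges. The upper bound follows from Lemmas 10 and 11, and is essentially that of Aden-Ali and Ashtiani (2020). The lower bound is part of Theorem 1.

*Discrete leaves, upper bound.* Replace each subtree rooted in a minimum cut by an unrestricted probability table, and remove nodes with one child. In this larger class, each $f(x)$ is a polynomial of degree $O(\kappa)$ in $O(\kappa)$ parameters.

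By Warren's theorem, $k\ge p$ polynomials of degree $D$ in $p$ variables have at most $O(Dk/p)^p$ sign patterns. So the sets in Fact A have VC dimension $O(\kappa\log\kappa)$, as in Goldberg and Jerrum (1995). This proves the upper bound.

*Discrete leaves, lower bound.* Split product nodes into binary ones, contract edges between sum nodes, and replace every subtree over a single variable by a leaf. These operations change neither $\mathrm{Dist}(G)$ nor $\kappa$. For the first operation this uses $q(v_1)+q(v_2)\le q(v_1)q(v_2)$. Write $n_v=|\mathrm{sc}(v)|$.

**Lemma 18.** *The subtree at $v$ memorizes a set of size at least $\max\{2,\ \kappa(v)/(2n_v-1)\}$. It also memorizes every translate of this set in $\prod_{i\in\mathrm{sc}(v)}\mathbb Z_{q_i}$.*

*Proof.* Translates are obtained by shifting the leaf distributions. For the size we use induction. A leaf memorizes its alphabet, and the constructions below never decrease the largest size, so the bound $2$ holds throughout.

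At a product node, set one child to a point mass and use the set of the other. The better of the two choices has size at least
$$\frac{\kappa(v_1)+\kappa(v_2)}{(2n_{v_1}-1)+(2n_{v_2}-1)}\ge\frac{\kappa(v)}{2n_v-2}.$$

The children of a sum node are product nodes, so their sets have total size $a\ge\kappa(v)/(2n_v-2)$. The sum node memorizes the union of any translates of these sets. Put $q=q(v)$. Independent uniform translates give a union of expected size at least $q(1-\exp(-a/q))\ge(1/a+1/q)^{-1}$. Since $q\ge\kappa(v)$, this is at least $\kappa(v)/(2n_v-1)$. ∎

Lemma 18 loses a factor proportional to the scope size, so we apply it only to small scopes. Let $L=\lceil\log_2(\kappa/\eta_0)\rceil$, and call $v$ *large* if $n_v\ge L$. If the root is not large, Lemma 18 and Theorem 1 finish the proof.

Otherwise, call a large node a *marker* if it has no large child. A marker is a product node, and its scope has size less than $2L$. Take as units the markers, together with the non-large children of the other large nodes. The subtrees of the units are disjoint and cover all leaves. Let $S$ be the set of units in the parse tree.

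The value of $\kappa(\cdot)$ never decreases from a child to its parent. So every large $v$ has $\kappa(v)\le\kappa<2^L\le q(v)$, which forces $\kappa(v)$ to equal the sum over its children. Therefore $\sum_u\kappa(u)=\kappa$, where the sum is over units. Put
$$b_u=\max\{1,\lfloor\kappa(u)/8L\rfloor\},\qquad\text{so that}\qquad B\ge\kappa/16L.$$
By Lemma 18, unit $u$ memorizes a set $A_u$ of size $2b_u\le\kappa(u)$. We now verify the conditions of Lemma 16.

For condition 1, apply Lemma 17 to the tree above the units.

For condition 2, let $P_u$ be uniform on $A_u$. Pair the points of $A_u$, and let $P_u^\sigma$ give masses $(1\pm\delta_u\sigma_k)/(2b_u)$ to the $k$th pair. The TV distances equal $\delta_u\mathrm{Ham}(\sigma,\tau)/b_u$, and $\mathrm{KL}\le\chi^2\le8\delta_u^2$.

For condition 3, first observe that the visited markers determine $S$. The visited large nodes are exactly these markers and their ancestors. Every other unit has a large product node as its parent, and is visited exactly when that parent is.

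Now translate the set $A_u$ of each marker independently and uniformly. Guess that marker $u$ was visited if $X_{\mathrm{sc}(u)}\in A_u$. A visited marker is never missed. Given that $u$ was not visited, $X$ is independent of the translation of $A_u$. So a false guess has probability $|A_u|/q(u)\le\kappa(u)2^{-L}$. The total error is at most $\kappa2^{-L}\le\eta_0$ on average, and we fix translations that achieve this bound.

Lemma 16 now gives $N_G(\epsilon)=\Omega(\kappa/(L\epsilon^2))$. ∎

## 8 Previous Work

Ashtiani et al. (2020) introduced distribution compression schemes and determined the sample complexity of Gaussian mixtures up to logarithmic factors. Aden-Ali and Ashtiani (2020) extended the upper bound to tree SPNs. Theorem 2 shows that their bound is nearly optimal for every Gaussian tree, once nodes with one child are removed, and identifies what replaces it for discrete trees.

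Leland and Choi (2026) study circuits over Boolean variables with $S$ parameters. They prove upper bounds of $O(S/\epsilon^2)$ for deterministic circuits and $\widetilde O(S/\epsilon^4)$ in general. From deterministic circuits they obtain, for sufficiently small $\epsilon$, lower bounds of $\Omega(S/\epsilon^2)$ in Hellinger distance and $\Omega(S/\epsilon)$ in TV distance. To our knowledge, no earlier result characterizes the sample complexity of an arbitrary SPN structure.

Subsampling a mixture is Maurey's method (Pisier, 1981), and the left side of (1) is a Shtarkov sum (Shtarkov, 1987). Barron and Klusowski (2018) and Theisen et al. (2019) sample paths to bound the covering numbers of neural networks in terms of weight norms. Dang et al. (2022) prune probabilistic circuits according to their flows. The new step here is Lemma 14, which controls the subsampling error, for all weights, by a quantity that is also a lower bound on the sample complexity.

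Mossel and Umans (2002) studied the hardness of approximating the VC dimension. Our reduction amplifies a gap with pseudorandom sampling, in the spirit of Zuckerman (2007). Its nesting of gadgets resembles the self-improvement argument of Duarte et al. (2019) for largest bonds. The examples in Proposition 8 are circuit versions of monotone latent trait models (Mokken, 1971).

## 9 Discussion

An SPN structure can be learned from polynomially many samples exactly when it can memorize only polynomially many outcomes. For trees the sample complexity is easy to estimate, whereas sharing nodes makes this NP-hard.

Theorem 1 improves on parameter counting when the network is much larger than its capacity, and its polynomial factors matter otherwise. It remains open to find the best powers of $n$ and $1/\epsilon$, and to decide whether a bound nearly linear in $V$ holds with no dependence on depth. Our learners are not computationally efficient. Lemma 14 also uses nonnegativity essentially, so a capacity theorem for networks with negative weights would need a different argument.

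## A Omitted Proofs

### A.1 Flat Structures

Call a structure *flat* if it has the following form. The root is a sum of product nodes $\pi_1,\dots,\pi_M$, each of which has one child per variable. Each variable has exactly two leaves, either binary or Gaussian. Any network of sum nodes may lie between the product nodes and the leaves.

A *coloring* gives the two leaves of each variable the colors $0$ and $1$, and gives every intermediate sum node the color of one of its children. The colors of the children of $\pi_k$ form a *word* in $\{0,1\}^n$. Let $\nu$ be the largest number of distinct words under a single coloring.

**Lemma 19.** *A flat structure has $V\ge\nu$ and $N_G(\epsilon)=\widetilde O(n\nu/\epsilon^4)$.*

*Proof.* Given a coloring, let each intermediate sum node put weight one on a child of its own color. Set binary leaves to point masses at their colors. Distinct words then give distinct traces, and the root can mix them arbitrarily. Hence $V\ge\nu$.

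For the upper bound, take the layer with $U=\{\text{root}\}$. The picks in the proof of Lemma 14 define a coloring, and product nodes with the same word yield the same trace. So $|A|\le\nu$, and (1) holds for this layer with $\nu$ in place of $V$.

By the proof of Lemma 15, every trace law is within $\epsilon$ of a mixture of $r=\lceil\nu/\epsilon^2\rceil$ products of two-point distributions. Such a mixture is a network with $O(rn)$ edges, and $g\le2n$. Apply Lemmas 11 and 10. ∎

### A.2 Proof of Theorem 3

We use two published results.

**Set splitting** (Håstad, 2001). Given a list of four-element sets, it is NP-hard to distinguish whether some two-coloring of the elements splits all the sets, or every two-coloring splits at most $9/10$ of them.

By repeating sets, we may assume that their number $K$ is a large power of two, with $19/20$ in place of $9/10$.

**Extractors** (Zuckerman, 2007). For constants $\beta,\xi\in(0,1)$ there are efficiently computable maps $\mathrm{Ext}:\{0,1\}^\rho\times[D]\to\{0,1\}^m$, with $m\ge\beta\rho/2$ and $D\le C\rho$, that have the following property. If $Y$ has min-entropy at least $\beta\rho$ and $J$ is independent and uniform on $[D]$, then $(J,\mathrm{Ext}(Y,J))$ is within TV distance $\xi$ of uniform. Here $C$ depends only on $\beta$ and $\xi$.

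*Parameters.* Let $\beta=\eta/5$, $\xi=\beta/40$, $\rho=\lceil(2/\beta)\log_2K\rceil$ and $R=2^\rho$. Truncate the extractor's output so that it lies in $[K]$. Fix an integer $t\ge\max\{C,100/\beta^2\}$ and put $M=R^t$. Let $n$ be the least multiple of $D$ with $n\ge t\rho$, so that $M\le2^n\le M^2$.

Extend $\mathrm{Ext}(y,j)$ periodically to $j\in[n]$. For every $\varphi:[n]\times[K]\to[0,1]$, all but at most $R^\beta$ values of $y\in[R]$ satisfy
$$\mathbb E_j\,\varphi(j,\mathrm{Ext}(y,j))\le\mathbb E_{j,k}\,\varphi(j,k)+\xi. \tag{3}$$
Otherwise, the uniform distribution on the exceptions would contradict the extractor property.

*The gadget.* Its input is a pair of nodes over the same variable. For each element $a$ of the set splitting instance, create a sum node $\langle a\rangle$ whose children are this pair. For the $k$th set $\{a_1,a_2,a_3,a_4\}$, create a sum node with children $\langle a_2\rangle,\langle a_3\rangle,\langle a_4\rangle$. This node and $\langle a_1\rangle$ form the $k$th output pair.

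Call a pair *split* if its two colors differ. The gadget has three properties:

- If the input pair is not split, all nodes of the gadget have its color.
- If the $k$th output pair is split, then the colors of the nodes $\langle a\rangle$ split the $k$th set.
- If the input pair is split and the instance is satisfiable, some coloring splits all output pairs.

*The structure.* Take a complete $R$-ary indexing tree of depth $t$. We assign a pair of nodes to each vertex $z$ and each variable $j$. The top vertex receives the two leaves of variable $j$. For an internal vertex $z$, build a fresh gadget on the pair of $(z,j)$, and give output pair number $\mathrm{Ext}(y,j)$ to the $y$th child of $z$.

For each of the $M$ bottom vertices $z$ and each $j$, create a fresh sum node over the pair of $(z,j)$. Let $\pi_z$ be the product of these $n$ nodes. The root is the sum of all the $\pi_z$. Discard unreachable nodes; any coloring of the remaining nodes extends to them.

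This structure is flat and has depth $O(t)$. Each gadget has $O(K)=O(R)$ edges, so $s=\Theta(Mn)=\Theta(M\log M)$. The construction takes polynomial time.

*Satisfiable instances.* Some coloring splits every pair. The final sum nodes can then take arbitrary colors, so the $M\le2^n$ words can all be made distinct. By Lemma 19 and Theorem 1, $N_G(\epsilon)=\Omega(M/\epsilon^2)$. For large $K$ this is at least $s^{1-\eta}/\epsilon^2$.

*Instances where at most $19/20$ of the sets can be split.* Fix any coloring. Let $\Phi(z)$ be the fraction of variables whose pair at $z$ is split. It equals one at the top and never increases down the indexing tree. Call $z$ *heavy* if $\Phi(z)>\beta$, and *light* otherwise.

At a heavy internal vertex $z$, let $\varphi(j,k)$ indicate that output pair $k$ of the gadget of $(z,j)$ is split. The mean of $\varphi$ is at most $\frac{19}{20}\Phi(z)$. By (3), all children $z'$ apart from at most $R^\beta$ exceptional ones satisfy
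$$\Phi(z')\le\tfrac{19}{20}\Phi(z)+\tfrac{\beta}{40}\le\Phi(z)-\tfrac{\beta}{40}.$$
So the path to a heavy vertex has at most $40/\beta$ non-exceptional steps. We count such paths by choosing their length, the positions of the exceptional steps, and the child at each step. The number of heavy vertices is therefore at most
$$2^{t+1}R^{\beta t+40/\beta}.$$

Every bottom vertex is either heavy or lies in the subtree of a light child of a heavy vertex. Within the subtree of a light vertex $z$, all words agree on each variable whose pair at $z$ is not split. That subtree thus contributes at most $2^{\beta n}\le R^{2\beta t}$ words. Altogether,
$$\nu\le2^{t+2}R^{3\beta t+40/\beta+1}\le R^{4\beta t}=M^{4\eta/5}.$$
The second inequality uses $40/\beta+1\le\beta t/2$ and $R^\beta\ge K^2\ge16$. Lemma 19 gives $N_G(\epsilon)=\widetilde O(nM^{4\eta/5}/\epsilon^4)$. For large $K$, this is at most $s^\eta/\epsilon^5$ for all $\epsilon\le\epsilon_0$. ∎

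### A.3 Proof of Proposition 8

For each $j\in[n]$, take two binary leaves $a_{j,0}$ and $a_{j,*}$. For $k\in[M]$, let $a_{j,k}$ be a sum node with children $a_{j,k-1}$ and $a_{j,*}$. The root is a sum of the products $\pi_k=\prod_ja_{j,k}$. For each $j$, the means of $a_{j,1},\dots,a_{j,M}$ form a monotone sequence, and every nondecreasing sequence in $[0,1]$ is attainable.

*(a)* Let $M=2^n$. Under any coloring, each coordinate of the word of $\pi_k$ changes at most once as $k$ grows. Thus $\nu\le n+1$, and Lemma 19 gives the sample bound.

Now choose $0<y_1<\dots<y_M<1$, and give $a_{j,k}$ the mean $y_k^{2^{j-1}}$. As $J$ ranges over the subsets of $[n]$, the moments $\mathbb E_{\pi_k}\prod_{j\in J}x_j$ are $1,y_k,\dots,y_k^{M-1}$. They form an invertible Vandermonde matrix. So the $2^n$ distributions $\pi_k$ are linearly independent, and their convex hull has nonempty interior in the simplex.

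*(b)* Let $M=n^2$. Add $\lceil\log_2M\rceil$ binary variables, and give each $\pi_k$ its own leaf on each of them. Then $s=O(n^3)$.

For the upper bound, round the means of the $a_{j,k}$ down to multiples of $\epsilon/n$. Each resulting monotone sequence can be described with $O((n/\epsilon)\log M)$ bits. The other $O(M\log M)$ parameters need $O(\log(n/\epsilon))$ bits each. This gives an $O(\epsilon)$-cover of log-size $\widetilde O(n^2/\epsilon)$, so $N_G(\epsilon_0)=\widetilde O(n^2)$.

For the lower bound, let the root choose $k$ uniformly, and let the new leaves of $\pi_k$ spell out $k$. Take the children of the $\pi_k$ as units. Give one bit to each $a_{j,k}$ and none to the new leaves. Then $B=nM$ and $W_u=1/M$, so conditions 1 and 3 of Lemma 16 hold.

Set $\delta=n^{-3/2}$, so that $\delta_u=1/M$. Give $a_{j,k}$ the mean
$$\frac14+\frac{k}{2M}+\frac{\sigma_{j,k}}{4M},$$
omitting the last term for the base distribution. These means are nondecreasing in $k$ for every $\sigma$, so they are attainable. They lie in $[1/8,7/8]$, and flipping a sign changes a mean by $\delta_u/2$, so condition 2 holds. Lemma 16 gives $N_G(\epsilon)=\Omega(n^3/\epsilon^2)$ at $\epsilon=cn^{-3/2}$. ∎
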